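# The nearest valid observable operator model

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) describe stochastic processes by matrices whose entries may be negative. A model estimated from data may assign negative probabilities, and it is undecidable whether a given model does so. This article shows that such models can nevertheless be repaired with almost the smallest possible change, and determines the complexity of the repair. From rational matrices one can compute an exactly valid OOM of the same dimension whose distance from them, in matrix norm, is within $2^{-b}$ of the minimum. The space required is polynomial in the input length and $b$, with no assumption of minimality, mixing or conditioning. The task is PSPACE-hard already for two symbols and one fixed dimension. We also show that Lebesgue-almost every valid OOM is equivalent to a hidden Markov model, possibly with many more states. In every dimension from three on, the exceptions have codimension exactly one.

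## 1 Introduction

Hidden Markov models (HMMs) compute the probability of a sequence as a product of non-negative matrices. Admitting negative entries gives a strictly larger class of processes (Heller, 1965; Fox & Rubin, 1968). Jaeger (2000) described this class by *observable operator models* and showed that they can be estimated by counting and matrix inversion. The same principle underlies predictive state representations (Littman, Sutton, & Singh, 2001) and spectral learning (Hsu, Kakade, & Zhang, 2012).

The estimated matrices need not describe any process, because some sequences may receive negative values. Jaeger (2000, Section 8) asked for a procedure that turns such an estimate into a nearest valid OOM in a matrix norm. He identified the lack of a test for validity as the obstacle.

It turned out that no such test exists (Denis & Esposito, 2004; Wiewiora, 2008). Related undecidability results hold in physics (Kliesch, Gross, & Eisert, 2014; Massar, 2026). Two ways around the difficulty have been used. One clips and renormalizes the predictions, which in general gives up finite dimension (Denis, Esposito, & Habrard, 2006). The other restricts the matrices to a form that is valid by construction, such as norm-observable or quantum models (Zhao & Jaeger, 2010). These do not cover all OOMs (Fanizza, Lumbreras, & Winter, 2022).

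The present article answers the original question, to any prescribed accuracy and over all valid OOMs. The results are as follows.

- A valid OOM of the given dimension, whose distance from the estimate is within $2^{-b}$ of the minimum, can be computed in polynomial space (theorem 1). Its validity is exact and holds for sequences of every length.
- This task is PSPACE-hard, even for two symbols, bounded entries and one fixed dimension (theorem 2).
- Almost every valid OOM is equivalent to an HMM. In dimension at least three, the valid OOMs that are not have codimension exactly one (theorem 3).
- Validity itself can be decided in polynomial space outside a set of exponentially small volume (theorem 4).

The main step is geometric. A valid OOM leaves a convex cone invariant, but the size of its matrices puts no bound on how thin or wide that cone is. We show that the minimal part of every valid OOM is close to a model which maps a cone into itself with room to spare. Polynomially many digits suffice to resolve that room, so the nearby model can be verified on a grid.

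Several ingredients have a history. The link between polyhedral cones and HMMs is due to Dharmadhikari (1963) and Heller (1965). Anderson (1999) and Vidyasagar (2011) obtained such cones from forgetting properties under further hypotheses. Grid arguments for systems that are assumed to be robust are known in verification (Asarin & Bouajjani, 2001; Blanc & Bournez, 2024). Here robustness cannot be assumed and has to be produced.

The article proceeds as follows: (2) defines the margin of a model, (3) turns a margin into a finite proof of validity, (4) creates a margin by a small change of the matrices, (5) assembles the repair procedure, (6) shows that repair is PSPACE-hard, and (7) measures the set of models without a margin. (8) concludes. The longer proofs are in the appendices.

## 2 OOMs, candidates and margins

Let $\mathcal O$ be an alphabet of $n\ge2$ symbols. For $\bar a=a_1\dots a_t$ write $\tau_{\bar a}=\tau_{a_t}\cdots\tau_{a_1}$, and put $\mu=\sum_a\tau_a$. The row vector of ones is $\mathbf 1$. We use $|\cdot|$ for Euclidean length and for the length of a sequence, and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes sufficiently large absolute constants.

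**Definition 1** *A $k$-dimensional* representation *is a triple $\mathcal R=(\ell,(\tau_a)_{a\in\mathcal O},w)$ consisting of a real row vector, real $k\times k$ matrices and a real column vector. It is*

1. normalized *if $\ell w=1$ and $\ell\mu=\ell$,*
2. non-negative *if $\ell\tau_{\bar a}w\ge0$ for all $\bar a\in\mathcal O^*$,*
3. minimal *if the columns $\tau_{\bar a}w$ and the rows $\ell\tau_{\bar a}$ each span a space of dimension $k$.*

*A* candidate *is a normalized representation with $\ell=\mathbf 1$. A non-negative candidate is a* valid OOM.

The valid OOMs are exactly the OOMs of Jaeger (2000, definition 1). Each specifies a process, not necessarily stationary, by $P[\bar a]=\mathbf 1\tau_{\bar a}w$. Jaeger's learning algorithm returns a candidate.

Representations are added componentwise, and we put
$$\|\mathcal R\|=\max\{|\ell|,\ \max_a\|\tau_a\|,\ |w|\}.$$
For a candidate $\mathcal A$, let $\operatorname{dist}(\mathcal A)$ be its distance from the valid OOMs of the same dimension. These form a non-empty closed set, so the distance is attained. A change of basis is written $S\mathcal R=(\ell S^{-1},(S\tau_aS^{-1})_a,Sw)$.

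**Definition 2** *A representation has* margin *$\gamma>0$ if there is a closed convex cone $K$ such that, for all $y\in K$ and $a\in\mathcal O$,*
$$\operatorname{Ball}(w,\gamma)\subseteq K,\qquad \operatorname{Ball}(\tau_ay,\gamma|y|)\subseteq K,\qquad \ell y\ge\gamma|y|.$$

Two properties follow directly from the definition. Suppose that $\mathcal R$ has margin $\gamma$.

**(M1)** If $\|\mathcal R'-\mathcal R\|\le\gamma'<\gamma$, then $\mathcal R'$ has margin $\gamma-\gamma'$, with the same cone.

**(M2)** If $\|S\|,\|S^{-1}\|\le\chi$, then $S\mathcal R$ has margin $\gamma/\chi^2$, with the cone $SK$.

## 3 From margins to HMMs

Fix a positive integer $N$, the *resolution*. For $y\in\mathbb R^k\setminus\{0\}$ put $z=Ny/|y|_\infty$. Let $\operatorname{Round}(y)$ consist of all integer vectors obtained by rounding each coordinate of $z$ up or down, and put $\operatorname{Round}(0)=\emptyset$. Then $y$ is a non-negative combination of the vectors in $\operatorname{Round}(y)$, and each of them has maximum norm $N$.

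Given $\mathcal R$, form a directed graph on the integer vectors of maximum norm $N$. Draw edges from $g$ to all members of $\operatorname{Round}(\tau_ag)$, for all $a$. We say that $\mathcal R$ *passes the grid test* if $\ell g>0$ for every node $g$ reachable from $\operatorname{Round}(w)$.

**Proposition 1**

1. *A normalized representation that passes the grid test is non-negative and is equivalent to an HMM.*
2. *If $\mathcal R$ has margin $\gamma$ and $\|\mathcal R\|\le R$, it passes at every resolution $N\ge\sqrt k\,R/\gamma$.*
3. *For rational $\mathcal R$, the test can be run in space polynomial in the input length and $\log N$. For fixed $k$, it can also be run in time polynomial in the input length and $N$.*

*Proof.* (1) Put $\hat g=g/\ell g$ for each reachable node. By construction there are non-negative coefficients with
$$w=\sum_g p(g)\,\hat g,\qquad \tau_a\hat g=\sum_{g'}p(a,g'\mid g)\,\hat g'.$$
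Applying $\ell$ gives $\sum_gp(g)=1$ and $\sum_{a,g'}p(a,g'\mid g)=\ell\mu\hat g=1$. Hence $\ell\tau_{\bar a}w$ is the probability that a finite Markov chain with labelled transitions emits $\bar a$. Taking the pairs $(a,g')$ as hidden states gives an HMM in the usual form.

(2) Let $g\in K$ and $y=\tau_ag\ne0$. We have $|y|_\infty\le R|g|$ and $\operatorname{Ball}(y,\gamma|g|)\subseteq K$. After scaling, $\operatorname{Ball}(z,N\gamma/R)\subseteq K$, and this ball contains $\operatorname{Round}(y)$. The same argument applies to $w$. Thus all reachable nodes lie in $K\setminus\{0\}$, where $\ell$ is positive.

(3) A node has $O(k\log 2N)$ bits, and edges can be recognized in polynomial time. Use the reachability algorithm of Savitch (1970) for the space bound, and breadth-first search for the time bound. ∎

## 4 From OOMs to margins

A valid OOM need not have a margin. Jaeger's probability clock has none, since it is not equivalent to an HMM.

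The obvious remedy is to mix the model with one that resets the state to a point inside the cone. The resulting margin depends on the shape of the cone, and there is no lower bound for it in terms of the matrix norms. The next proposition removes this dependence.

**Proposition 2** *Let $\mathcal R$ be minimal and non-negative, of dimension $k$, with $\|\mathcal R\|\le R$ and $R\ge1$. For every $0<\varepsilon\le1$ there is a representation within distance $\varepsilon$ of $\mathcal R$ that has margin*
$$\left(\frac{\varepsilon}{16k^5R}\right)^{2k+1}.$$

The proof is in appendix A. It first finds an axis of the cone that passes through the centroid of the perpendicular section. A diagonal rescaling which fixes this axis makes the cone round. Its scale factors may be arbitrarily far apart, but the matrices are bounded both before and after the rescaling. An entry that connects two very different scales is therefore negligible in one of the two coordinate systems. This lets us shorten all large gaps between scales while changing the matrices little in either system.

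The perturbation may destroy normalization. Appendix B restores it.

**Proposition 3** *If $\mathcal R$ in proposition 2 is also normalized, there is a normalized representation within distance $\varepsilon$ of $\mathcal R$ that has margin $(\varepsilon/(2knR))^{Ck^2}$.*

## 5 Repairing OOMs

Minimality cannot be dropped from proposition 3. In a normalized representation with a margin, the powers of $\mu$ are bounded. A valid OOM, however, may have an unobservable part on which $\mu$ has the eigenvalue 2. Such a model may be the one nearest to our estimate, so it must be included in the search.

A representation is in *block form* if
$$\ell=(0,\ell^c,*),\qquad \tau_a=\begin{pmatrix}*&*&*\\0&\tau_a^c&*\\0&0&*\end{pmatrix},\qquad w=\begin{pmatrix}*\\w^c\\0\end{pmatrix},$$
where the first and third blocks may be empty. Its *core* $(\ell^c,(\tau^c_a)_a,w^c)$ assigns the same value to every sequence. The core is normalized if the whole representation is.

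**Definition 3** *A* certificate *is a normalized rational representation $\mathcal B$ in block form, together with an invertible rational matrix $S$ such that $S\mathcal B$ is a candidate. It is $N$-*accepted *if all numerators and denominators in $\mathcal B$ and $S$ are at most $N$ in absolute value and the core passes the grid test at resolution $N$.*

By proposition 1, an accepted certificate describes a valid OOM $S\mathcal B$ that is equivalent to an HMM. These models come close to every valid OOM.

**Proposition 4** *Let $\mathcal A$ be a valid $m$-dimensional OOM with $\|\mathcal A\|\le R$, and let $0<\varepsilon\le1$. For every integer $N\ge(2mnR/\varepsilon)^{Cm^2}$ there is an $N$-accepted certificate with $\|S\mathcal B-\mathcal A\|\le\varepsilon$.*

The proof is in appendix C. The repair procedure for a rational candidate $\tilde{\mathcal A}$ has three steps.

**Step 1** Choose an integer $R$ between $3\|\tilde{\mathcal A}\|$ and $5\|\tilde{\mathcal A}\|$. Compute $N$ from proposition 4 for accuracy $\varepsilon/2$.

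**Step 2** Run through all $N$-accepted certificates of dimension $m$, computing $\|S\mathcal B-\tilde{\mathcal A}\|$ to within $\varepsilon/4$.

**Step 3** Return the model $S\mathcal B$ with the smallest computed distance.

**Theorem 1** *Given a rational candidate $\tilde{\mathcal A}$ and a rational $\varepsilon\in(0,1]$, both written in binary, one can compute in polynomial space a valid rational OOM $\mathcal A'$ of the same dimension such that*
$$\|\mathcal A'-\tilde{\mathcal A}\|\le\operatorname{dist}(\tilde{\mathcal A})+\varepsilon.$$
*The model $\mathcal A'$ is equivalent to an HMM. For fixed $m$ and $n$, it can also be computed in time polynomial in the input length and $\|\tilde{\mathcal A}\|/\varepsilon$.*

*Proof.* The model with $\tau_a=I/n$ and $w=e_1$ is valid and has norm $\sqrt m\le\|\tilde{\mathcal A}\|$. A nearest valid OOM therefore has norm at most $3\|\tilde{\mathcal A}\|$. By proposition 4, some model in step 2 lies within $\varepsilon/2$ of it. Step 3 loses at most another $\varepsilon/2$.

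A certificate has $O(nm^2\log N)$ bits, and $\log N$ is polynomial in the input length. Only the current certificate and the best one so far are stored. For fixed $m$ and $n$, both $N$ and the number of certificates are polynomial in $R/\varepsilon$. Proposition 1(3) now gives both bounds. ∎

The same procedure works for the Frobenius norm or the largest absolute entry, since these differ from our norm by polynomial factors.

## 6 The cost of repair

The procedure is an exhaustive search. In a fixed dimension the valid OOMs form one fixed subset of a Euclidean space, and one might hope to approach it in time polynomial in the number of digits. The next theorem rules this out unless P = PSPACE.

**Theorem 2** *There are constants $m_0$ and $R_0$ for which the following promise problem is PSPACE-hard. The input is a rational candidate $\mathcal A$ with two symbols, dimension $m_0$ and $\|\mathcal A\|\le R_0$, together with an integer $b$ in unary. The task is to distinguish "$\mathcal A$ is valid" from "$\operatorname{dist}(\mathcal A)>2^{-b}$".*

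Together with theorem 1, this shows that approximating the distance to validity, with the accuracy given in binary, is PSPACE-complete.

The proof is in appendix D. It has to fit an exponentially long computation into a fixed number of coordinates, in a way that survives an exponentially small change of the matrices. The tape is stored in the digits of a number $X$, and in reverse order in a number $Y$. The sequence of symbols guesses what the machine reads. A wrong guess pushes some cell value $v_i$ out of $\{0,1\}$, which makes $\sum_iv_i(v_i-1)$ positive. This sum can be checked because $\sum_iv_i^2$ is the middle digit of $XY$.

Theorem 2 also limits what can be achieved by models that are valid by construction. Suppose a class of valid rational OOMs has its membership problem in NP. Suppose also that, within $2^{-b}$ of every valid OOM of the above size, it has a member described by polynomially many bits in $b$. Guessing that member would solve the problem of theorem 2, and NP would equal PSPACE.

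## 7 Non-HMM processes are exceptional

Let $m\ge2$. We identify the $m$-dimensional candidates with $\mathbb R^p$, where $p=nm^2-1$, by omitting the last entry of $w$ and the last row of the last operator. Normalization determines the omitted entries.

For a vector $v$ with $\mathbf 1v=1$, let
$$\mathcal J_v=(\mathbf 1,(v\mathbf 1/n)_a,v).$$
This model resets its state to $v$ at every step. It has a margin, as a narrow circular cone around $v$ shows. Hence the valid OOMs have non-empty interior in $\mathbb R^p$.

For $r\ge0$, define the *fringe* $F_r$ as the set of candidates with $\operatorname{dist}(\mathcal A)\le r$ that have no margin greater than $r$. It is closed by (M1). By proposition 1, every valid OOM that is not equivalent to an HMM lies in $F_0$.

To measure the fringe, we use the Gram matrices
$$G=\sum_{|\bar a|<m}(\tau_{\bar a}w)(\tau_{\bar a}w)^\top,\qquad G'=\sum_{|\bar a|<m}(\mathbf 1\tau_{\bar a})^\top(\mathbf 1\tau_{\bar a}).$$
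Where both are nonsingular, one direction leads all nearby valid models into the interior.

**Proposition 5** *Let $\mathcal A^*$ be a candidate with $\|\mathcal A^*\|\le R$ whose Gram matrices have all eigenvalues at least $2\kappa^2$, where $0<\kappa\le1$. Put $\nu=\kappa^2/(4nm^2)$ and $\Lambda=(2mnR)^{Cm}$. There is a direction $\Delta$ in the space of candidates, with $0<\|\Delta\|\le\Lambda$, that has the following property. If $\mathcal A$ is valid, $\|\mathcal A-\mathcal A^*\|\le\nu/\Lambda$ and $0<t\le1$, then $\mathcal A+t\Delta$ has margin $t\nu$.*

**Theorem 3** *Let $m,n\ge2$.*

1. *The set $F_0$ has Hausdorff dimension at most $p-1$. In particular, Lebesgue-almost every valid $m$-dimensional OOM is equivalent to an HMM with finitely many states.*
2. *If $m\ge3$, the valid OOMs that are not equivalent to any HMM form a set of Hausdorff dimension exactly $p-1$.*

The proofs are in appendices E and F.

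These results connect the greater expressiveness of OOMs with their negative probabilities. Let $\mathcal A^*$ be a minimal valid OOM that is not equivalent to an HMM. For small $t>0$, every candidate $\mathcal A^*-t\Delta+E$ with $\|E\|<t\nu$ is invalid. Otherwise proposition 5 and (M1) would give $\mathcal A^*$ a margin. So at every such model there is an open cone of directions in which all small estimation errors produce negative probabilities.

The next theorem bounds the region where undecidability matters.

**Theorem 4** *Let $m,n\ge2$.*

1. *There is an algorithm which, given a rational candidate $\mathcal A$ and a rational $r\in(0,1]$, answers "valid and equivalent to an HMM", "invalid" or "undecided". The first two answers are always correct, and the third occurs only for $\mathcal A\in F_r$. The resource bounds of theorem 1 hold with $r$ in place of $\varepsilon$.*
2. *Let $0<\sigma,\delta\le1$. In any axis-parallel cube of side $\sigma$ whose candidates have norm at most $R$, the set $F_r$ fills at most a fraction $\delta$ of the volume, provided that*
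$$r\le\left(\frac{\sigma\delta}{2mnR}\right)^{Cm^2}.$$

The proof is in appendix G. A candidate within $r$ of $F_r$ lies in $F_{2r}$, so the volume bound survives rounding to polynomially many digits. Thus, after an exponentially small random perturbation of an arbitrary candidate, validity of the perturbed model is decided in polynomial space, except with exponentially small probability.

## 8 Conclusion

Repairing an OOM does not require a decision procedure for validity. It is enough that the models whose validity can be verified on a grid come close to all valid models, with a uniform bound on the resolution. This makes repair computable to any accuracy, and the problem is PSPACE-complete.

The procedure establishes the complexity of the problem and is far too slow for routine use. It minimizes a distance between matrices, which is the distance in Jaeger's question, and says nothing about optimality in distances between processes. We have not tried to make the constant $m_0$ small. It also remains to be seen whether almost every non-HMM model, in the sense of $(p-1)$-dimensional measure, owes this property to a probability clock, as those of appendix F do.

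## A Proof of proposition 2

Let $K$ be the closed convex cone generated by the vectors $\tau_{\bar a}w$. It contains $w$, is invariant under each $\tau_a$, and has $\ell\ge0$ on it. By minimality it has interior points and contains no line.

**A central axis.** We use the characteristic function of a cone and the fixed point of its duality map (see Faraut & Korányi, 1994, chapter I). On the interior of the dual cone let
$$\phi(x)=\int_K\exp(-x^\top y)\,dy.$$
This function tends to infinity at the boundary of the dual cone, by Fatou's lemma. It is also bounded below by a positive multiple of $|x|^{-k}$. Hence $\log\phi(x)+|x|^2/2$ has a minimum at an interior point $x$. The gradient vanishes there, which says that $x$ is the mean of the density $\exp(-x^\top y)/\phi(x)$ on $K$.

Put $e=x/|x|$ and $\Sigma=\{y\in K:e^\top y=1\}$. This section is compact. The density is constant on each dilate of $\Sigma$, so its mean is a positive multiple of the centroid of $\Sigma$. The centroid is therefore $e$.

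**Round coordinates.** We use two classical facts (see Schneider, 2014). A $j$-dimensional convex body $P$ with centroid $0$ satisfies $-P\subseteq jP$. A body symmetric about $0$ lies between $E$ and $\sqrt j\,E$ for some centred ellipsoid $E$. Applying the second fact to $P\cap(-P)$, with $P=\Sigma-e$, gives
$$E\subseteq\Sigma-e\subseteq(k-1)^{3/2}E.$$
For $k=1$ this step is empty.

After an orthogonal change of basis, $e=e_1$ and the axes of $E$ are the other coordinate axes, with half-lengths $d_2,\dots,d_k$. Put $d_1=1$, $D=\operatorname{diag}(d_i)$, $K^\circ=D^{-1}K$ and $\mathcal R^\circ=D^{-1}\mathcal R$. Then
$$\operatorname{Ball}(e,\tfrac12)\subseteq K^\circ,\qquad |y|\le k^2y_1\quad\text{for }y\in K^\circ.\tag{1}$$

The first entries of $\ell$ and $w$, and the $(1,1)$ entries of the operators, are the same in $\mathcal R^\circ$ as in $\mathcal R$. For a unit vector $z$, both vectors $\tau^\circ_a(e\pm z/2)$ lie in $K^\circ$. Their difference is $\tau_a^\circ z$, so (1) gives
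$$|\tau^\circ_az|\le2k^2(\tau_a)_{11}\le2k^2R.$$
In the same way $|\ell^\circ z|\le2R$, and (1) gives $|w^\circ|\le k^2R$. Hence
$$\|\mathcal R^\circ\|\le2k^2R.\tag{2}$$

Let $\mathcal E=(e^\top,(ee^\top)_a,e)$. By (1), it has margin $1/(2k^2)$ with the cone $K^\circ$. Since this cone is closed under addition,
$$\mathcal R^\circ+\tfrac\varepsilon2\mathcal E\quad\text{has margin}\quad\varepsilon/(4k^2).\tag{3}$$

**Shortening the gaps.** Put $\delta=\varepsilon/(16k^5R)$. Sort the numbers $d_i$. Whenever the ratio of two consecutive values exceeds $1/\delta$, replace it by $1/\delta$. Scale the resulting numbers $d'_i$ so that $d'_1=1$, and let $D'=\operatorname{diag}(d'_i)$. Then $\|D'\|,\|D'^{-1}\|\le\delta^{-k}$. Moreover, for $d_i\ge d_j$,
$$\text{the ratios }d_j/d_i\text{ and }d'_j/d'_i\text{ are equal, or both are at most }\delta.\tag{4}$$

Give the entries of $w$ the positions $(i,1)$ and those of $\ell$ the positions $(1,j)$. An entry $\alpha$ of $\mathcal R$ at position $(i,j)$ then corresponds to the entry $\alpha^\circ=\alpha d_j/d_i$ of $\mathcal R^\circ$. Define a representation $\mathcal R_1$ by the entries
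$$\beta=\begin{cases}\alpha&\text{if }d_i\ge d_j,\\ \alpha^\circ d'_i/d'_j&\text{if }d_i<d_j.\end{cases}$$
The corresponding entry of $D'^{-1}\mathcal R_1$ is $\beta^\circ=\beta d'_j/d'_i$.

In the first case, (4) gives $|\beta^\circ-\alpha^\circ|\le R\delta$. In the second case $\beta^\circ=\alpha^\circ$, and (2) and (4) give $|\beta-\alpha|\le2k^2R\delta$. Therefore
$$\|\mathcal R_1-\mathcal R\|,\ \ \|D'^{-1}\mathcal R_1-\mathcal R^\circ\|\ \le\ 2k^3R\delta=\varepsilon/(8k^2).$$

Put $\mathcal R'=\mathcal R_1+\frac\varepsilon2\mathcal E$. It lies within $\varepsilon$ of $\mathcal R$. Since $d'_1=1$, we have $D'^{-1}\mathcal E=\mathcal E$. By (3) and (M1), $D'^{-1}\mathcal R'$ has margin $\varepsilon/(8k^2)\ge\delta$. By (M2), $\mathcal R'$ has margin $\delta^{2k+1}$. ∎

## B Proof of proposition 3

All numbers $\ell\tau_{\bar b}\mu^j\tau_{\bar a}w$ are probabilities. By minimality the powers of $\mu$ are bounded, so its eigenvalues have modulus at most 1. Put
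$$\eta=\frac{\varepsilon}{13R^2},\qquad Q=\left(\frac{2nR}\eta\right)^k,\qquad\varepsilon_1=\frac{\eta}{4nR^2Q}.$$
For complex $z$ with $|z|\le1-\eta$, we have $|\det(I-z\mu)|\ge\eta^k$ and $\|I-z\mu\|\le2nR$. Hence $\|(I-z\mu)^{-1}\|\le Q$.

Proposition 2 gives a representation $(\ell_1,(\tau_{1,a})_a,w_1)$ within $\varepsilon_1$ of $\mathcal R$, with a cone $K$ and margin $\gamma_1=(\varepsilon_1/(16k^5R))^{2k+1}$. Let $\mu_1=\sum_a\tau_{1,a}$. Since $\|\mu_1-\mu\|\le1/(2Q)$, the matrix $I-z\mu_1$ has an inverse of norm at most $2Q$ for all $|z|\le1-\eta$. In particular, the series
$$\ell_2=\eta\,\ell_1\bigl(I-(1-\eta)\mu_1\bigr)^{-1}=\eta\sum_{j\ge0}(1-\eta)^j\ell_1\mu_1^j$$
converges, and $\ell_2\ge\eta\ell_1$ on $K$. From $\ell\mu=\ell$ we get
$$(\ell_2-\ell)\bigl(I-(1-\eta)\mu_1\bigr)=\eta(\ell_1-\ell)+(1-\eta)\ell(\mu_1-\mu).$$
Thus $|\ell_2-\ell|\le4nRQ\varepsilon_1=\eta/R$, and consequently $|\ell_2w_1-1|\le3\eta$. Define
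$$w_2=\frac{w_1}{\ell_2w_1},\qquad\tau_{2,a}=(1-\eta)\tau_{1,a}+\frac\eta n\,w_2\ell_1.$$

Then $\ell_2w_2=1$ and $\ell_2\sum_a\tau_{2,a}=(1-\eta)\ell_2\mu_1+\eta\ell_1=\ell_2$, so the new representation is normalized. We have
$$|w_2-w|\le12R\eta+\varepsilon_1,\qquad\|\tau_{2,a}-\tau_a\|\le10R^2\eta+\varepsilon_1,$$
so it lies within $\varepsilon$ of $\mathcal R$. With the cone $K$, the three conditions of definition 2 hold with the constants $\gamma_1/2$, $(1-\eta)\gamma_1$ and $\eta\gamma_1$. Finally, $\eta\gamma_1\ge(\varepsilon/(2knR))^{Ck^2}$. ∎

## C Proof of proposition 4

For a representation with $\ell w\ne0$, put $\hat w=w/\ell w$ and
$$\operatorname{Norm}(\ell,(\tau_a)_a,w)=\Bigl(\ell,\ \bigl(\tau_a+\tfrac1n\hat w(\ell-\ell\mu)\bigr)_a,\ \hat w\Bigr).$$
The result is normalized. The operation preserves block form, and it acts on the core by the same formula.

Suppose that $\mathcal R$ is normalized, $\|\mathcal R\|\le R$, and $\|\tilde{\mathcal R}-\mathcal R\|\le\theta\le1/(6R)$. Then $|\tilde\ell\tilde w-1|\le3R\theta$ and $|\tilde\ell-\tilde\ell\tilde\mu|\le4nR\theta$. Substitution gives
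$$\|\operatorname{Norm}(\tilde{\mathcal R})-\mathcal R\|\le17R^2\theta.\tag{5}$$

Now let $W$ be the span of the vectors $\tau_{\bar a}w$ of $\mathcal A$. Let $W_0\subseteq W$ be the subspace on which all rows $\mathbf 1\tau_{\bar a}$ vanish. Both subspaces are invariant. An orthonormal basis adapted to $W_0\subseteq W$ gives $\mathcal A=U\mathcal B_0$, with $U$ orthogonal and $\mathcal B_0$ in block form. The core of $\mathcal B_0$ is minimal, normalized and non-negative, and has norm at most $R$.

Put $\varepsilon'=\varepsilon/(CR^3)$. Replace the core by the representation of proposition 3 for accuracy $\varepsilon'$, and let $\gamma$ be the margin stated there. Round all entries to the nearest multiple of $2^{-b}$, where $b$ is least with
$$68R^2m\,2^{-b}\le\min(\gamma/2,\varepsilon').$$
Apply $\operatorname{Norm}$, and call the result $\mathcal B$.

Applied to the whole representation, (5) gives $\|\mathcal B-\mathcal B_0\|\le34R^2\varepsilon'$. Applied to the new core, whose norm is at most $2R$, it shows that rounding and normalizing move this core by at most $\gamma/2$. So the core of $\mathcal B$ has margin $\gamma/2$.

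Let $\ell$ be the row vector of $\mathcal B$, and let $\tilde U$ be $U$ rounded in the same way. Put
$$S=\tilde U+\tfrac1m\mathbf 1^\top(\ell-\mathbf 1\tilde U).$$
Then $\mathbf 1S=\ell$. Since $\mathbf 1U$ is the row vector of $\mathcal B_0$, we have $\|S-U\|\le36R^2\varepsilon'$. Hence $S$ is invertible, $S\mathcal B$ is a candidate, and $\|S\mathcal B-\mathcal A\|=O(R^3\varepsilon')$. This is at most $\varepsilon$ by the choice of $\varepsilon'$.

All numerators and denominators in $\mathcal B$ and $S$ are at most $(mnR2^b)^{O(1)}$. By proposition 1(2), the core passes at every resolution above $6mR/\gamma$. Both bounds are at most $(2mnR/\varepsilon)^{Cm^2}$. ∎

## D Proof of theorem 2

We first build a representation over six letters, and then convert it into a candidate over two. Storing a computation in the digits of a few large numbers is a classical device (for example, Jones & Matijasevič, 1984).

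**The machine.** Fix a deterministic Turing machine with one two-way infinite tape over $\{0,1\}$ that decides a PSPACE-complete language in polynomial space. Unused cells hold 0. Given an input, compute a polynomial bound $s$ such that the input and the run stay in the cells $-s,\dots,s$. The run has $2^{O(s)}$ steps.

Let the cells hold arbitrary integers $v_i$. The letters $+$ and $-$ add 1 and $-1$ to the current cell, and $\triangleleft,\triangleright$ move the head. A machine step is spelled as follows, and is then followed by its move:

| | writes 0 | writes 1 |
|---|---|---|
| reads 0 | $+\,-$ | $+$ |
| reads 1 | $-$ | $-\,+$ |

The words that spell accepting paths through the finite control form a fixed regular language $\mathcal L$. Call a word *proper* if, starting from the input, it keeps all cells in $\{0,1\}$ at all times. In a proper word every read is correct. Hence the machine accepts if and only if $\mathcal L$ contains a proper word.

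**The registers.** Let $H$ be an integer to be chosen below, and put $B=24H^3$. Let $h$ be the head position, and let $j$ be a counter that starts at 1. We keep the eight registers
$$B^{h},\quad B^{-h},\quad B^{j},\quad B^{-j},\quad X=\sum_iv_iB^i,\quad Y=\sum_iv_iB^{-i},\quad Z=\sum_iv_i,\quad A.$$
Initially $A=0$. After each letter $+$ or $-$, we add the new value of $XY-Z$ to $A$. There are two further letters: $\uparrow$ increases $j$ by one, and $\ominus$ subtracts $B^j+B^{-j}$ from $A$.

Collecting powers of $B$ without carrying, we have $A=\sum_dc_dB^d$ with integers $c_d=c_{-d}$. Since $j\ge1$, the letter $\ominus$ never changes $c_0$. Thus $c_0$ is the sum of $\sum_iv_i(v_i-1)$ over all times at which a cell has just changed. It vanishes exactly when the word is proper.

Let $\chi(u)=0$ if the word $u$, with $\uparrow$ and $\ominus$ deleted, lies in $\mathcal L$, and let $\chi(u)=1$ otherwise. Define
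$$f(u)=2A^2+\chi(u)+|u|/H-1.$$

Suppose the machine accepts. After the word of its run, the $c_d$ are non-negative, vanish for $d=0$ and for $|d|>2s$, and have sum $2^{O(s)}$. Append
$$\ominus^{c_1}\uparrow\ \ominus^{c_2}\uparrow\ \cdots\ \ominus^{c_{2s}}\uparrow.$$
This gives a non-empty word $u^*$ with $A=0$ and length $2^{O(s)}$. Choose $H=2^{O(s)}$ in advance to be at least $2s+1$ and at least twice this length bound. Then $f(u^*)\le-1/2$.

Suppose the machine rejects. We claim that $f\ge0$. This is clear if $\chi(u)=1$ or $|u|\ge H$. Otherwise $u$ is not proper, so $c_0\ne0$. Also $\sum_i|v_i|\le2H$ at all times, so $\sum_d|c_d|\le6H^3=B/4$. If $d\ge0$ is the largest index with $c_d\ne0$, then $|A|\ge\frac34B^d\ge\frac34$. Thus $2A^2\ge1$, which proves the claim.

**A fixed dimension.** Give $A$ the weight 2 and the other registers the weight 1. Each letter acts on the registers by a polynomial substitution that does not increase weighted degree. It therefore acts linearly on the vector of all monomials of weighted degree at most 4. Add a coordinate for $|u|$, and the state indicators of a finite automaton for $\chi$. We obtain
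$$f(u)=\pi T_ux,$$
with six rational matrices $T_0,\dots,T_5$ whose size $k$ does not depend on the input. They, and $\pi$ and $x$, can be computed in polynomial time.

Along any contiguous subword of $u^*$, the numbers $h$ and $j$ vary by at most $2s$, and there are at most $H$ letters. The coefficients of the composed substitution are therefore at most $(HB^s)^{O(1)}$. So we can compute an integer $\Lambda=2^{O(s^2)}$ that bounds $H$, $|\pi|$, $|x|$, all $\|T_i\|$ and, if the machine accepts,
$$\|T_{u'}\|\quad\text{for every contiguous subword }u'\text{ of }u^*.\tag{6}$$

**Two symbols.** Put $\theta=1/(12\Lambda)$. On vectors $(y_0,\dots,y_5,c)\in(\mathbb R^k)^6\times\mathbb R$ define
$$\begin{aligned}\tau_{\mathsf a}(y_0,\dots,y_5,c)&=(0,y_0,\dots,y_4,\ c+\theta\pi y_5),\\ \tau_{\mathsf b}(y_0,\dots,y_5,c)&=\Bigl(\theta\sum_iT_iy_i,\ 0,\dots,0,\ 0\Bigr).\end{aligned}$$
Let
$$\rho_0=\theta\pi\Bigl(I-\theta\sum_iT_i\Bigr)^{-1}=\sum_u\theta^{|u|+1}\pi T_u,\qquad\rho_i=\theta\pi+\theta\rho_0\sum_{i'\ge i}T_{i'}.$$
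The two formulas agree for $i=0$, and $|\rho_i|\le1/6$. Put
$$\ell=(\rho_0,\dots,\rho_5,1),\qquad w=(\theta x,0,\dots,0,\ 1-\theta\rho_0x).$$
Substitution shows that this representation is normalized. Its norm is at most 2.

If the machine rejects, consider the cone generated by the last unit vector and by the vectors that have some $T_ux$ in one block and zeros elsewhere. It contains $w$. Since $f\ge0$, it is invariant and $\ell$ is non-negative on it. So the representation is non-negative.

If the machine accepts, write $u^*=i_1\dots i_t$ and take
$$\bar a=\mathsf a^{i_1}\mathsf b\cdots\mathsf a^{i_t}\mathsf b\,\mathsf a^6.$$
Its length $L$ is at most $12\Lambda$, and
$$\theta^{-t}\ell\tau_{\bar a}w=\theta^2f(u^*)\le-\theta^2/2.\tag{7}$$

**Stability of the negative value.** Rescale $\tau_{\mathsf b}$ to $\tau_{\mathsf b}/\theta$. The rescaled product along any contiguous subword of $\bar a$ has norm at most $M=2^{15}\Lambda^2$. Indeed, an initial and a final run of $\mathsf a$'s each contribute at most $2^6$. The first $\mathsf b$ contributes at most $6\Lambda$ and maps into the block $y_0$. The complete code words after it act on that block by a matrix from (6).

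Now change the operators and $w$ by at most $\theta\zeta$, where $\zeta\le1/(M(L+1))$. The rescaled operators change by at most $\zeta$. Expand the product, and bound each unperturbed stretch by $M$. The left side of (7) changes by at most
$$4M\bigl((1+M\zeta)^{L+1}-1\bigr)\le8M^2(L+1)\zeta.$$
For $\zeta=\Lambda^{-C}$ this is less than $\theta^2/2$, so the value stays negative.

Finally, write $y=(y_0,\dots,y_5)$ and apply the change of basis
$$S(y,c)=\Bigl(y,\ c+\sum_i\rho_iy_i-\mathbf 1y\Bigr).$$
It satisfies $\mathbf 1S=\ell$, and $\|S\|$ and $\|S^{-1}\|$ are bounded by constants. We obtain a candidate of dimension $m_0=6k+1$ and bounded norm. It is valid if the machine rejects. If the machine accepts, its distance from validity exceeds $2^{-b}$ for a computable $b=O(s^2)$. ∎

## E Proof of proposition 5

For a candidate put $\bar w=\frac1m\sum_{|\bar a|<m}\tau_{\bar a}w$. Normalization gives $\mathbf 1\bar w=1$. Choose the constant in $\Lambda$ so that $\Lambda$ bounds the norms and Lipschitz constants of $G$, $G'$ and $\bar w$ on candidates of norm at most $R+1$.

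Let $v$ be the vector $\bar w$ of $\mathcal A^*$, and put $\Delta=\mathcal J_v-\mathcal A^*$. Enlarging the constant if necessary, $\|\Delta\|\le\Lambda$. The Gram matrices of $\mathcal J_v$ have rank one, so $\Delta\ne0$.

Let $\mathcal A$ be valid and within $\nu/\Lambda$ of $\mathcal A^*$. Its Gram matrices have eigenvalues at least $\kappa^2$, and its vector $\bar w$ lies within $\nu\le\kappa/(2m)$ of $v$. Let $K$ be the closed convex cone generated by its vectors $\tau_{\bar a}w$.

For $y\in K$, all numbers $\mathbf 1\tau_{\bar a}y$ are non-negative. Hence
$$m\,\mathbf 1y=\sum_{|\bar a|<m}\mathbf 1\tau_{\bar a}y\ \ge\ (y^\top G'y)^{1/2}\ \ge\ \kappa|y|.$$
By the bound on $G$, any $z$ with $|z|\le\kappa/m$ is a combination of the vectors $\tau_{\bar a}w$, $|\bar a|<m$, with coefficients of absolute value at most $1/m$. Thus $\bar w+z\in K$, and so $\operatorname{Ball}(v,\kappa/(2m))\subseteq K$.

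These two facts show that $(1-t)\mathcal A+t\mathcal J_v$ has margin
$$\frac tn\cdot\frac\kappa m\cdot\frac\kappa{2m}=2t\nu$$
with the cone $K$. The candidate $\mathcal A+t\Delta$ differs from it by $t(\mathcal A-\mathcal A^*)$, which has norm at most $t\nu$. Apply (M1). ∎

## F Proof of theorem 3

(1) The function $\Phi=\det G\cdot\det G'$ is a polynomial on $\mathbb R^p$ with integer coefficients and degree at most $4m^2$. It is not identically zero. To see this, take $w=e_1$, $\tau_ae_i=e_{i+1}$ for $i<m$, and $\tau_be_m=e_1$, with all other columns zero. The zero set of $\Phi$ therefore has dimension at most $p-1$.

Near a point where $\Phi\ne0$, proposition 5 applies. Take two points of $F_0$ in a small neighbourhood, and order them so that
$$\mathcal A_2=\mathcal A_1+t\Delta+E,\qquad 0\le t\le1,$$
with $E$ orthogonal to $\Delta$ in $\mathbb R^p$. If $\|E\|<t\nu$, then $\mathcal A_2$ has a margin, which is impossible. So $t\le\|E\|/\nu$. Hence $F_0$ is locally a Lipschitz graph over a subset of a hyperplane. Countably many such neighbourhoods cover $\{\Phi\ne0\}$.

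(2) We use a version of Jaeger's probability clock. Let $\operatorname{Rot}_\varphi$ be the plane rotation by $\varphi$, and let $a$ be the first symbol. Put
$$\ell=(e_1+\tfrac14e_2)^\top,\qquad w=\tfrac{16}{17}(e_1+\tfrac14e_2),\qquad\tau_a=\tfrac14(1\oplus\operatorname{Rot}_1\oplus\,0),$$
and $\tau_b=w(\ell-\ell\tau_a)/(n-1)$ for $b\ne a$. This representation is normalized, and a fixed change of basis makes it a candidate.

The cone $K=\{y:y_1\ge|(y_2,\dots,y_m)|\}$ is invariant under $\tau_a$ and has $w$ in its interior. The rows $\ell$ and $\ell-\ell\tau_a$ are positive on $K\setminus\{0\}$. So each $\tau_b$ with $b\ne a$ maps $K\setminus\{0\}$ into the interior of $K$.

For nearby candidates, $\tau_a$ has simple eigenvalues $\lambda$ and $\lambda'e^{\pm i\varphi}$ of modulus close to $1/4$. The entries of $\tau_a$ are free coordinates, and $\lambda,\lambda',\varphi$ are smooth functions of them with independent differentials. The nearby candidates with
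$$\lambda=\lambda',\qquad\varphi/\pi\text{ irrational}$$
therefore form a set of positive $(p-1)$-dimensional measure.

For such a candidate there is a basis, close to the original one, in which $\tau_a=\lambda(1\oplus\operatorname{Rot}_\varphi\oplus\,T)$ with $\|T\|<1$. The cone $K$, taken in this basis, is invariant under $\tau_a$. The strict conditions on $w$, $\ell$ and the $\tau_b$ persist by continuity. So the candidate is valid.

At the original point, $P[a^t]$ is proportional to $4^{-t}(1+\frac1{16}\cos t)$. By continuity, the coefficient of $(\lambda e^{i\varphi})^t$ in $P[a^t]$ stays nonzero nearby. Thus $\sum_tP[a^t]z^t$ has a pole of least modulus at $\lambda^{-1}e^{-i\varphi}$.

For an HMM, this series has a representation with non-negative entries. By Berstel's theorem, each pole of least modulus of such a series is a positive number times a root of unity (Berstel & Reutenauer, 2011, chapter 8). So none of these candidates is equivalent to an HMM. ∎

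## G Proof of theorem 4

(1) Run the grid test on $\mathcal A$ at a resolution of at least $m\|\mathcal A\|/r$. If it passes, give the first answer. Otherwise $\mathcal A$ does not have margin $r$, and we compute $\mathcal A'$ from theorem 1 with $\varepsilon=r/2$. If $\|\mathcal A'-\mathcal A\|>r$, then $\operatorname{dist}(\mathcal A)>r/2$, and we answer "invalid". In the remaining case $\mathcal A\in F_r$.

(2) We first discard the points where the Gram matrices are nearly singular. A polynomial in one variable with degree $j$ and leading coefficient $c$ has absolute value at least $|c|h^j$ outside a subset of the real line of length $2jh$. This follows by factoring it.

Apply this to $\Phi$ as a polynomial in the first coordinate, then to its leading coefficient as a polynomial in the second, and so on. The last coefficient is a nonzero integer, and the degrees add up to at most $4m^2$. With $h=\sigma\delta/(16m^2)$, we get $\Phi\ge h^{4m^2}$ outside a fraction $\delta/2$ of the cube. Call the points satisfying this inequality *good*. At a good point, all eigenvalues of both Gram matrices are at least
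$$2\kappa^2:=h^{4m^2}\Lambda^{-2m}.$$

Let $\nu$ be as in proposition 5. Two candidates whose coordinates differ by at most $\rho$ are at distance at most $2nm^2\rho$. Divide the cube into equal subcubes of side $\rho$, where $\rho$ is as large as possible subject to $2nm^2\rho\le\nu/(2\Lambda)$. Assume $r\le\nu/(2\Lambda)$.

Consider a subcube containing a good point $\mathcal A^*$, with its direction $\Delta$. Suppose that $\mathcal A_1$ and $\mathcal A_1+t\Delta$ both lie in this subcube and in $F_r$, where $0<t\le1$. There is a valid $\mathcal A$ within $r$ of $\mathcal A_1$, and it lies within $\nu/\Lambda$ of $\mathcal A^*$. If $t>2r/\nu$, proposition 5 and (M1) give $\mathcal A_1+t\Delta$ the margin $t\nu-r>r$. This is impossible, so $t\le2r/\nu$.

Let $|\Delta|\le\sqrt p\,\Lambda$ be the Euclidean length of $\Delta$ in $\mathbb R^p$. Cut each chord of the subcube parallel to $\Delta$ into pieces of length at most $|\Delta|$. The preceding bound shows that the chord meets $F_r$ in length at most
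$$\frac{2r}{\nu}\bigl(|\Delta|+\sqrt p\,\rho\bigr)\le\frac{4r\sqrt p\,\Lambda}{\nu}.$$
The orthogonal projection of the subcube along $\Delta$ has volume at most $\sqrt p\,\rho^{p-1}$. By Fubini's theorem, $F_r$ fills at most a fraction $4rp\Lambda/(\nu\rho)$ of the subcube.

This fraction is at most $\delta/2$ when $r\le\delta\nu\rho/(8p\Lambda)$. Subcubes without a good point account for at most another $\delta/2$. Each of $\nu$, $\rho$ and $1/\Lambda$ is at least $(\sigma\delta/(2mnR))^{O(m^2)}$, which gives the stated bound on $r$. ∎

## References

Anderson, B. D. O. (1999). The realization problem for hidden Markov models. *Mathematics of Control, Signals, and Systems, 12*, 80–120.

Asarin, E., & Bouajjani, A. (2001). Perturbed Turing machines and hybrid systems. In *Proceedings of LICS 2001*.

Berstel, J., & Reutenauer, C. (2011). *Noncommutative rational series with applications.* Cambridge University Press.

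Blanc, M., & Bournez, O. (2024). Quantifying the robustness of dynamical systems: Relating time and space to length and precision. In *Proceedings of CSL 2024*.

Denis, F., & Esposito, Y. (2004). Learning classes of probabilistic automata. In *Proceedings of COLT 2004*.

Denis, F., Esposito, Y., & Habrard, A. (2006). Learning rational stochastic languages. In *Proceedings of COLT 2006*.

Dharmadhikari, S. W. (1963). Sufficient conditions for a stationary process to be a function of a finite Markov chain. *Annals of Mathematical Statistics, 34*, 1033–1041.

Fanizza, M., Lumbreras, J., & Winter, A. (2022). *Quantum theory in finite dimension cannot explain every general process with finite memory.* arXiv:2209.11225.

Faraut, J., & Korányi, A. (1994). *Analysis on symmetric cones.* Oxford University Press.

Fox, M., & Rubin, H. (1968). Functions of processes with Markovian states. *Annals of Mathematical Statistics, 39*, 938–946.

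Heller, A. (1965). On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics, 36*, 1286–1291.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences, 78*, 1460–1480.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12*(6), 1371–1398.

Jones, J. P., & Matijasevič, Y. V. (1984). Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. *Journal of Symbolic Logic, 49*, 818–829.

Kliesch, M., Gross, D., & Eisert, J. (2014). Matrix-product operators and states: NP-hardness and undecidability. *Physical Review Letters, 113*, 160503.

Littman, M. L., Sutton, R. S., & Singh, S. (2001). Predictive representations of state. In *Advances in Neural Information Processing Systems 14*.

Massar, S. (2026). *Undecidability of consistency of generalized probabilistic theories.* arXiv:2603.07002.

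Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*, 177–192.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

Vidyasagar, M. (2011). The complete realization problem for hidden Markov models: A survey and some new results. *Mathematics of Control, Signals, and Systems, 23*, 1–65.

Wiewiora, E. (2008). *Modeling probability distributions with predictive state representations.* PhD thesis, University of California, San Diego.

Zhao, M.-J., & Jaeger, H. (2010). Norm-observable operator models. *Neural Computation, 22*, 1927–1959.
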